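# A Weighted Inertial Stochastic Reflected Forward-Backward Method for Monotone Inclusions with Non-Vanishing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izuchukwu, Alakoya, Moutari and Zeng proved almost sure weak convergence of an inertial stochastic reflected forward-backward method for solvable monotone inclusions, assuming a Lipschitz forward operator and summable variances. We insert a sequence of weights into their method, keeping one oracle call and one resolvent per iteration, and remove both assumptions. Let the weights be square-summable but not summable, let the inertial parameter lie in $(0,1/2)$, and let the forward operator be maximal monotone and everywhere defined, with linear growth. Then the iterates converge weakly almost surely in a separable Hilbert space under bounded variance. The range $(0,1/2)$ is exact. Suitable weights tolerate variances $\nu_i$ whenever $\sum 1/\nu_i=\infty$, and no one-call method tolerates more. For a Lipschitz forward operator and bounded variance, with a global error bound in place of strong monotonicity, suitably scaled weights give the mean-square rate $\mathcal O(1/i)$. Unit weights give back the original method, which we also treat. We apply the results to traffic networks.

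**Keywords** Reflected forward-backward algorithm · Inertial method · Stochastic approximation · Monotone inclusion · Error bound

**Mathematics Subject Classification** 47H05 · 62L20 · 90C15 · 90C33

## 1 Introduction

Let $\mathcal V$ be a real separable Hilbert space, and let $\mathcal J$ and $\mathcal K$ be maximal monotone operators on $\mathcal V$. We study the problem

$$\text{find } e\in\mathcal V \text{ such that } 0\in(\mathcal J+\mathcal K)e, \tag{1}$$

whose solution set we denote by $\mathcal S$. Monotone variational inequalities, convex-concave saddle point problems and traffic equilibria take this form. In traffic models $\mathcal K$ is an expected travel cost, of which only noisy samples are available.

Splitting algorithms access $\mathcal J$ through its resolvent $\mathrm{Res}^{\mathcal J}_\sigma=(I+\sigma\mathcal J)^{-1}$ and $\mathcal K$ through evaluations. For $\mathcal L$-Lipschitz $\mathcal K$, the reflected forward-backward algorithm [17, 5]

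$$m_{i+1}=\mathrm{Res}^{\mathcal J}_\sigma\big(m_i-\sigma\mathcal K(2m_i-m_{i-1})\big)$$

converges weakly when $\sigma\mathcal L<\sqrt2-1$. It can fail when $\sigma\mathcal L\ge1/2$ [21]; see [6] for a discussion of the gap. Nguyen and Vũ [19] replaced $\mathcal K$ by an unbiased estimate. Izuchukwu, Alakoya, Moutari and Zeng [11] then added inertia:

$$m_{i+1}=\mathrm{Res}^{\mathcal J}_\sigma\big(m_i+\varrho(m_i-m_{i-1})-\sigma q_i\big),\qquad \mathbb E[q_i\mid\mathcal F_i]=\mathcal K(2m_i-m_{i-1}). \tag{2}$$

Their main result [11, Theorem 4.2] is almost sure weak convergence of (2). It requires $\mathcal K$ to be Lipschitz, $6\varrho+(1+\sqrt2)\sigma\mathcal L<1$ among other restrictions, and the conditional variances of the $q_i$ to be summable. The last condition excludes an oracle that draws one sample of constant variance per iteration.

Several remedies are known.

- Growing mini-batches restore summability [10], but the number of samples per update tends to infinity.
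- A vanishing Tikhonov term gives almost sure convergence for variational inequalities in finite dimension [14].
- Stochastic extragradient with a single step-size sequence needs more than monotonicity [22]. The double step-size method of [9] covers unconstrained monotone problems in finite dimension. Under an error bound its mean-square rate is $\mathcal O(i^{-1/3})$, or $\mathcal O(1/i)$ for affine operators.
- The methods of [13, 16] have last-iterate residual or gap bounds. As [16] shows, such bounds do not imply convergence of the iterates.

We extend (2) by weights $\beta_i\in(0,1]$, where $\beta_i\equiv1$ gives (2). The extension uses no batches and no Tikhonov term. Assuming $\mathcal S\ne\emptyset$, we prove the following.

1. Let $\{\beta_i\}\in\ell^2\setminus\ell^1$, $\sigma>0$ and $0<\varrho<1/2$, and let $\mathcal K$ be everywhere defined with linear growth. Then bounded variance suffices for almost sure weak convergence (Theorem 4.2). For $\beta_i=1/(i+1)$, a bounded moment of any order $p>1$ suffices.
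2. With weights adapted to the variance bounds $\nu_i$, the condition $\sum\nu_i<\infty$ is replaced by $\sum1/\nu_i=\infty$. This is optimal among all one-call methods. The range $0<\varrho<1/2$ is also exact, so inertia is indispensable for these weights (Theorem 4.6).
3. For Lipschitz $\mathcal K$, bounded variance and a global error bound, the weights $\beta_i=b/(i+b)$ with $b$ large give strong convergence at the mean-square rate $\mathcal O(1/i)$ (Theorem 4.5). This order is known under strong monotonicity [15]. Here solutions need not be unique.

The weights are necessary: for (2) itself, the summability condition cannot be weakened to any non-summable variance bound. So that Theorem 4.2 contains the theorem of [11], we also treat unit weights with Lipschitz $\mathcal K$, on the exact range $4\sigma^2\mathcal L^2<(1-3\varrho)(1+\varrho)$.

The ingredients have precedents. Combining momentum with an evaluation point extrapolated by the factor $1/\beta_i$ is the implicit gradient transport of [1]. Inertia tending to one, together with a correction term, appears in the deterministic accelerated methods of [3, 4]. For $\mathcal J=0$, the continuous limit of our scheme is a state-augmented flow of the kind studied in [23]. A stochastic version of that flow was used in [24] to obtain almost sure convergence for finite-dimensional saddle problems in reinforcement learning. We are not aware of earlier results giving items 1–3 for general inclusions (1).

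## 2 Preliminaries

We use three standard facts [2].

- The sum of two maximal monotone operators is maximal monotone if one of them is everywhere defined.
- The graph of a maximal monotone operator is sequentially closed in the weak×strong topology.
- (Opial) If $\|m_i-e\|$ converges for every $e\in\mathcal S\neq\emptyset$ and all weak sequential cluster points of $\{m_i\}$ lie in $\mathcal S$, then $\{m_i\}$ converges weakly to a point of $\mathcal S$.

Let $\{\mathcal F_i\}$ be a filtration. Conditional expectations are taken in the generalized sense, which requires only finite conditional first moments. Put $\psi(t)=\min\{t,t^2\}$. The first lemma is a Hilbert space form of a theorem of Chow [7].

**Lemma 2.1** *Let $X_i$ be $\mathcal F_{i+1}$-measurable random vectors with $\mathbb E[X_i\mid\mathcal F_i]=0$ and $\sum_i\mathbb E[\psi(\|X_i\|)\mid\mathcal F_i]<\infty$ a.s. Then $\sum\|X_i\|^2<\infty$ a.s. Moreover, $\sum t_iX_i$ and $\sum\langle X_i,h_i\rangle$ converge a.s. whenever the scalars $t_i$ and vectors $h_i$ are $\mathcal F_i$-measurable and form a.s. bounded sequences.*

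*Proof* Since $\psi(ct)\le(1+c^2)\psi(t)$, the transformed sequences satisfy the same hypothesis. It is therefore enough to treat $\sum X_i$.

Stop just before the series of conditional expectations exceeds a given level, and take expectations. This shows that $\sum\psi(\|X_i\|)<\infty$ a.s. Hence $\sum\|X_i\|^2<\infty$, and eventually $X_i=X_i':=X_i\mathbf 1_{\{\|X_i\|\le1\}}$.

Both $\|\mathbb E[X_i'\mid\mathcal F_i]\|=\|\mathbb E[X_i-X_i'\mid\mathcal F_i]\|$ and $\mathbb E[\|X_i'\|^2\mid\mathcal F_i]$ are at most $\mathbb E[\psi(\|X_i\|)\mid\mathcal F_i]$. So the conditional means are absolutely summable. The martingale $\sum(X_i'-\mathbb E[X_i'\mid\mathcal F_i])$, stopped as above, is bounded in $L^2$ and converges. □

**Lemma 2.2** *Let $E_i,b_i\ge0$ satisfy $E_{i+1}+b_i\le E_i+(1+E_i)\epsilon_i$ for large $i$, where $\sum\epsilon_i$ converges. Then $\{E_i\}$ converges and $\sum b_i<\infty$.*

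*Proof* By concavity, $\log(1+E_{i+1})+b_i/(1+E_i)\le\log(1+E_i)+\epsilon_i$. Thus
$$\log(1+E_i)+\sum_{l<i}\frac{b_l}{1+E_l}-\sum_{l<i}\epsilon_l$$
is eventually nonincreasing and is bounded below. Both claims follow. □

## 3 Proposed Algorithm

**Assumption 3.1**

(a) $\mathcal J$ is maximal monotone.

(b) $\mathcal K$ is maximal monotone and everywhere defined, and for some $\Lambda$ we have $\|k\|\le\Lambda(1+\|x\|)$ whenever $k\in\mathcal Kx$.

(c) $\mathcal S\ne\emptyset$.

Every monotone Lipschitz operator satisfies (b). In general $\mathcal K$ may be set-valued.

**Algorithm 3.2** Choose $\sigma>0$, $\varrho\in[0,1)$, deterministic weights $\beta_i\in(0,1]$ $(i\ge0)$ and points $m_0,m_1,a_1\in\mathcal V$. Set
$$\sigma_i=\frac{\sigma\beta_i}{\varrho+(1-\varrho)\beta_i},\qquad \varrho_i=\frac{\varrho\,\sigma_i}{\sigma\beta_{i-1}}.$$
For $i\ge1$, compute
$$\begin{cases}
w_i=m_i+\varrho_i(m_i-m_{i-1}),\\
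n_i=m_i+\beta_{i-1}^{-1}(m_i-m_{i-1}),\\
\text{an } \mathcal F_{i+1}\text{-measurable } q_i \text{ with } k_i:=\mathbb E[q_i\mid\mathcal F_i]\in\mathcal Kn_i \text{ a.s.},\\
r_i=\beta_iq_i-(1-\beta_i)a_i,\\
m_{i+1}=\mathrm{Res}^{\mathcal J}_{\sigma_i}(w_i-\sigma_ir_i),\\
a_{i+1}=\sigma_i^{-1}(w_i-m_{i+1})-r_i.
\end{cases}$$

**Remark 3.1** Unit weights give exactly (2). If $\varrho>0$ and $\beta_i=b/(i+b)$, the effective inertia $\varrho_i$ tends to $1$. The vector $a_i$ is a by-product of the resolvent, and $a_i\in\mathcal Jm_i$ for $i\ge2$.

Throughout, write
$$\xi_i=q_i-k_i,\qquad v_i=\frac{m_i-m_{i-1}}{\beta_{i-1}},\qquad V_i=\|v_i\|^2+\|v_{i+1}\|^2.$$
Then $n_i=m_i+v_i$ and $m_{i+1}=m_i+\beta_iv_{i+1}$. The last line of the algorithm reads

$$\varrho(v_{i+1}-v_i)+(1-\varrho)\beta_iv_{i+1}+\sigma\big(a_{i+1}-(1-\beta_i)a_i+\beta_iq_i\big)=0. \tag{3}$$

Equivalently, $g_i:=\varrho v_i+\sigma a_i$ satisfies

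$$g_{i+1}=(1-\beta_i)g_i+\beta_i\big(\varrho v_i-(1-\varrho)v_{i+1}-\sigma q_i\big). \tag{4}$$

## 4 Convergence Analysis

The letter $C$ denotes a constant, independent of $i$, that may change from line to line.

### 4.1 Weak Convergence

**Lemma 4.1** *Let Assumption 3.1 hold, and let $j\in\mathcal Jx$ and $k\in\mathcal Kx$. For $i\ge2$ define*
$$\Gamma_i=\langle a_i-j,m_i-x\rangle\ge0,\qquad \mathcal E_i=\frac{1-2\varrho}2\|m_i-x\|^2+\frac\varrho2\|n_i-x\|^2+\sigma\Gamma_i.$$
*With $D_i=1-2\varrho-(1-\varrho)\beta_i/2$, we have*

$$\begin{aligned}
&\mathcal E_{i+1}-\mathcal E_i+\beta_iD_i\|v_{i+1}\|^2+\frac\varrho2\|v_{i+1}-v_i\|^2+\sigma\beta_i\Gamma_i\\
&\quad+\sigma\beta_i\langle q_i+j,\,m_i+v_{i+1}-x\rangle=-\sigma(1-\beta_i)\langle a_{i+1}-a_i,v_{i+1}\rangle\le0.
\end{aligned}\tag{5}$$

*If $0<\varrho<1/2$ and $\beta_i\le\min\{1-2\varrho,\varrho/2\}$, then, with $\gamma=(1-2\varrho)/6$,*

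$$\begin{aligned}
&\mathcal E_{i+1}+\beta_i\big(\gamma V_i+\sigma\Gamma_i+\sigma\langle j+k,n_i-x\rangle\big)\\
&\qquad\le\mathcal E_i-\sigma\beta_i\langle\xi_i,n_i-x\rangle+\frac{\sigma^2\beta_i^2}{\varrho}\|q_i+j\|^2.
\end{aligned}\tag{6}$$

*Proof* Put $z=m_i-x$, drop the index $i$, and mark the index $i+1$ by a prime. Then $z'=z+\beta v'$ and

$$\mathcal E=\frac{1-\varrho}2\|z\|^2+\varrho\langle v,z\rangle+\frac\varrho2\|v\|^2+\sigma\Gamma. \tag{7}$$

The bracket in (3) equals $(a'-j)-(1-\beta)(a-j)+\beta(q+j)$. Take the inner product of (3) with $z+v'=\beta^{-1}(z'-(1-\beta)z)$, and use the identities

$$\begin{aligned}
\langle v'-v,z+v'\rangle&=\langle v',z'\rangle-\langle v,z\rangle-\beta\|v'\|^2+\tfrac12\big(\|v'\|^2-\|v\|^2+\|v'-v\|^2\big),\\
\beta\langle v',z+v'\rangle&=\tfrac12\big(\|z'\|^2-\|z\|^2\big)+\big(\beta-\tfrac12\beta^2\big)\|v'\|^2,\\
\langle(a'-j)-(1-\beta)(a-j),z+v'\rangle&=\Gamma'-(1-\beta)\Gamma+(1-\beta)\langle a'-a,v'\rangle.
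\end{aligned}$$

This gives the equality in (5). The inequality is the monotonicity of $\mathcal J$.

For (6), split $z+v'=(n_i-x)+(v'-v)$. Monotonicity of $\mathcal K$ and Young's inequality give
$$\langle q_i+j,n_i-x\rangle\ge\langle\xi_i+j+k,n_i-x\rangle,$$
$$\sigma\beta\langle q_i+j,v'-v\rangle\ge-\frac\varrho4\|v'-v\|^2-\frac{\sigma^2\beta^2}\varrho\|q_i+j\|^2.$$
Finally, $V_i\le3\|v'\|^2+2\|v'-v\|^2$, while $D_i\ge3\gamma$ and $2\gamma\beta\le\varrho/4$. Hence $\beta D_i\|v'\|^2+\frac\varrho4\|v'-v\|^2\ge\gamma\beta V_i$. □

**Assumption 4.1**

(a) One of the following holds.

- **(A)** $0<\varrho<1/2$, $\sum\beta_i=\infty$ and $\sum\beta_i^2<\infty$.
- **(B)** $\beta_i\equiv1$, $\mathcal K$ is single-valued and $\mathcal L$-Lipschitz, and $4\sigma^2\mathcal L^2<(1-3\varrho)(1+\varrho)$.

(b) The vectors $\zeta_i=\beta_i\xi_i/(1+\|n_i\|)$ satisfy $\sum_i\mathbb E[\psi(\|\zeta_i\|)\mid\mathcal F_i]<\infty$ a.s.

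For $1\le p\le2$ we have $\psi(t)\le t^p$. So (b) holds whenever

$$\mathbb E[\|\xi_i\|^p\mid\mathcal F_i]\le\nu_i(1+\|n_i\|)^p\quad\text{and}\quad\sum\beta_i^p\nu_i<\infty. \tag{8}$$

In case (A) this covers bounded variance. For $\beta_i=b/(i+b)$ it covers constant $\nu_i$ with any $p\in(1,2]$, so the variance may be infinite.

**Theorem 4.2** *Under Assumptions 3.1 and 4.1, the sequence $\{m_i\}$ of Algorithm 3.2 converges weakly a.s. to an $\mathcal S$-valued random variable $m_\infty$. If $\mathcal K$ is single-valued and uniformly continuous on bounded sets, then also*
$$\operatorname{dist}\big(0,(\mathcal J+\mathcal K)m_i\big)\le\|a_i+\mathcal Km_i\|\to0\quad a.s.$$

*Proof* An a.s. weak limit is measurable because $\mathcal V$ is separable. We treat the two cases in turn.

**Case (A).** Since $\beta_i\to0$, inequality (6) holds for large $i$, and $\mathcal E_i\ge0$.

*Step 1: boundedness.* Take $x=e\in\mathcal S$ and $j=-k$. Then $(1+\|n_i\|)^2\le C(1+\mathcal E_i)$. The growth bound on $\mathcal K$ gives
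$$\beta_i^2\|q_i+j\|^2\le C(1+\mathcal E_i)(\beta_i^2+\|\zeta_i\|^2).$$
So (6) yields $\mathcal E_{i+1}+\gamma\beta_iV_i\le\mathcal E_i+(1+\mathcal E_i)\epsilon_i$, where
$$\epsilon_i=-\sigma\langle\zeta_i,h_i\rangle+C(\beta_i^2+\|\zeta_i\|^2),\qquad h_i=\frac{(1+\|n_i\|)(n_i-e)}{1+\mathcal E_i}.$$
The $h_i$ are bounded and $\mathcal F_i$-measurable. By Lemmas 2.1 and 2.2, almost surely $\{\mathcal E_i\}$ converges and $\sum\beta_iV_i<\infty$. In particular, $\{m_i\}$, $\{n_i\}$, $\{v_i\}$ and $\{k_i\}$ are bounded.

A second application of Lemma 2.1 shows that the series
$$\sum\beta_i\xi_i,\qquad\sum\beta_i\langle\xi_i,n_i\rangle,\qquad\sum\beta_i\langle\xi_i,v_i\rangle,\qquad\sum\beta_i^2\|q_i\|^2$$
converge a.s. Fix an outcome with all these properties. The rest of the argument is deterministic. For *every* $x$, $j\in\mathcal Jx$ and $k\in\mathcal Kx$, inequality (6) now reads

$$\mathcal E_{i+1}+\beta_i\big(\gamma V_i+\sigma\Gamma_i+\sigma\langle j+k,n_i-x\rangle\big)\le\mathcal E_i+\epsilon_i',\qquad\sum\epsilon_i'\text{ convergent}. \tag{9}$$

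*Step 2: each sequence $\{\mathcal E_i\}$ is bounded.* Let $R_i=\sigma\sum_{l\ge i}\beta_l\xi_l$, which tends to $0$, and let $\tilde g_i=g_i-R_i$. By (4),

$$\tilde g_{i+1}=(1-\beta_i)\tilde g_i+\beta_ib_i,\qquad b_i=\varrho v_i-(1-\varrho)v_{i+1}-\sigma k_i-R_i. \tag{10}$$

The $b_i$ are bounded, hence so are the $\tilde g_i$ and the $a_i$. Thus $\sup_i\mathcal E_i<\infty$ for every choice of $x$ and $j$.

*Step 3: weak cluster points are solutions.* Fix $T\ge1$. For large $N$, let $N'$ be the largest index with $\sum_{i=N'}^{N-1}\beta_i\ge T$. This sum is at most $T+1$, and $N'\to\infty$ as $N\to\infty$. By the Cauchy–Schwarz inequality,

$$\delta_N:=\sum_{i=N'}^{N-1}\beta_i\big(\|v_i\|+\|v_{i+1}\|\big)\to0,\qquad\max_{N'\le i\le N}\|m_i-m_N\|\le\delta_N. \tag{11}$$

Hence $\sum_{i=N'}^{N-1}\beta_i\|n_i-m_N\|\le(T+2)\delta_N\to0$. Summing (9) over $N'\le i<N$ gives
$$\limsup_{N\to\infty}\,\langle j+k,m_N-x\rangle\le\frac{\sup_i\mathcal E_i}{\sigma T}.$$
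Let $T\to\infty$. Every weak cluster point $\bar m$ then satisfies $\langle j+k,x-\bar m\rangle\ge0$ on the whole graph of $\mathcal J+\mathcal K$. By maximality, $\bar m\in\mathcal S$.

*Step 4: weak convergence.* Let $x=e\in\mathcal S$ be arbitrary and take $j=-k$. By (9), $\mathcal E_i$ has a limit $\mathcal E_\infty$, and $\sum\beta_i(\|v_i\|^2+\Gamma_i)<\infty$. Taking $T=1$, we can therefore pick $l_N\in[N',N-1]$ with $\|v_{l_N}\|^2+\Gamma_{l_N}\to0$.

By (7), $\frac{1-\varrho}2\|m_{l_N}-e\|^2\to\mathcal E_\infty$. By (11), $\|m_{l_N}-m_N\|\to0$. So $\|m_N-e\|$ converges, and Opial's lemma applies.

*Step 5: the residual.* Pair (3) with $v_{i+1}$ and use $\langle a_{i+1}-a_i,v_{i+1}\rangle\ge0$. This gives $\varrho\langle v_{i+1}-v_i,v_{i+1}\rangle\le-\sigma\beta_i\langle a_i+q_i,v_{i+1}\rangle$. By Young's inequality,
$$\frac\varrho2\big(\|v_{i+1}\|^2-\|v_i\|^2\big)\le-\sigma\beta_i\langle a_i+k_i+\xi_i,v_i\rangle+\frac{\sigma^2\beta_i^2}{2\varrho}\|a_i+q_i\|^2.$$
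Summing over $l_N\le i<N$ gives $\|v_N\|^2\le\|v_{l_N}\|^2+C\delta_N+o(1)$. Hence $v_N\to0$.

Now let $\mathcal K$ be uniformly continuous on bounded sets. For each fixed $T$, (11) and $v_i\to0$ give $\max_{N'\le i<N}\|b_i+\sigma\mathcal Km_N\|\to0$. Iterating (10) over the same indices yields
$$\limsup_N\|\tilde g_N+\sigma\mathcal Km_N\|\le C\exp(-T),$$
with $C$ independent of $T$. Therefore
$$\sigma(a_N+\mathcal Km_N)=\tilde g_N+\sigma\mathcal Km_N+R_N-\varrho v_N\to0.$$

**Case (B).** Put $s=2\sigma/(1-\varrho)$, $\theta=2\varrho/(1-\varrho)$ and $\lambda=(s^2\mathcal L^2+\theta^2)^{1/2}$. The parameter condition says exactly that $\lambda<1$. For $e\in\mathcal S$ and $i\ge2$ set
$$z_i=m_i-e,\quad u_i=n_i-n_{i-1}=2v_i-v_{i-1},\quad t_i=n_{i-1}-e=z_i+v_i-u_i,$$
$$c_i=s(\mathcal Kn_{i-1}-\mathcal Ke),\quad b_i=c_{i+1}-c_i,\quad A_i=\|z_i\|^2+\langle\theta z_i+c_i,v_i\rangle.$$
Equation (3) becomes
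$$-s(a_{i+1}+\mathcal Ke)=2v_{i+1}+\theta(v_{i+1}-v_i)+c_{i+1}+s\xi_i.$$
Monotonicity of $\mathcal K$ gives $\langle c_{i+1},z_{i+1}\rangle\ge\langle c_{i+1},v_{i+1}-v_i\rangle$. Monotonicity of $\mathcal J$ at the pairs $(m_{i+1},e)$ and $(m_{i+1},m_i)$ therefore gives
$$A_{i+1}-A_i+\|v_{i+1}\|^2-\langle\theta v_{i+1}+b_i,v_i\rangle\le-s\langle\xi_i,z_{i+1}\rangle,$$
$$\langle(2+\theta)(v_{i+1}-v_i)-\theta(v_i-v_{i-1})+b_i,v_{i+1}\rangle\le-s\langle\xi_i-\xi_{i-1},v_{i+1}\rangle.$$
Let $H_i=A_i+\|v_i\|^2+\theta\langle v_i,u_i\rangle+\frac12\|u_i\|^2$. Adding twice the second inequality to the first and expanding, we obtain

$$\begin{aligned}
&H_{i+1}-H_i+\tfrac12\|u_{i+1}\|^2+\tfrac12\|u_i\|^2+\langle b_i-\theta u_i,u_{i+1}\rangle\\
&\qquad\le-s\langle\xi_i,z_i\rangle-s\langle3\xi_i-2\xi_{i-1},v_{i+1}\rangle.
\end{aligned}\tag{12}$$

Since $\langle b_i,u_i\rangle\ge0$, we have $\|b_i-\theta u_i\|\le\lambda\|u_i\|$, an observation from [18, Section 4]. Also $\|u_{i+1}\|^2\ge2\|v_{i+1}\|^2-\|v_i\|^2$. Put $\eta=(1-\lambda)/2$ and $E_i=H_i+\eta\|v_i\|^2+C_0\|\xi_{i-1}\|^2$. For $C_0$ large, (12) and Young's inequality give

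$$E_{i+1}+\frac\eta2\|v_{i+1}\|^2\le E_i-s\langle\xi_i,z_i\rangle+2C_0\|\xi_i\|^2. \tag{13}$$

To bound $H_i$ from below, expand the right side of the identity
$$H_i=\frac16\|2z_i+u_i+2\theta v_i\|^2+\frac13\|t_i\|^2+\frac{4+\theta-2\theta^2}3\|v_i\|^2+\Big\langle c_i-\frac{2+\theta}3t_i,v_i\Big\rangle.$$
Since $\langle c_i,t_i\rangle\ge0$ and $s^2\mathcal L^2<1-\theta^2$,
$$\Big\|c_i-\frac{2+\theta}3t_i\Big\|^2\le\frac{13+4\theta-8\theta^2}9\|t_i\|^2.$$
This coefficient is smaller than $4\cdot\frac13\cdot\frac{4+\theta-2\theta^2}3$. Hence $H_i\ge\eta_0(\|z_i\|^2+\|v_i\|^2+\|u_i\|^2)$ for some $\eta_0>0$.

As in Step 1, Lemmas 2.1 and 2.2 now show that a.s. $\{m_i\}$ is bounded, $v_i\to0$, and the series $\sum\|\xi_i\|^2$, $\sum\xi_i$ and $\sum\langle\xi_i,m_i\rangle$ converge. On this event, (13) shows that $E_i$ converges for every $e\in\mathcal S$. Since $E_i-\|m_i-e\|^2\to0$, so does $\|m_i-e\|$. By (3), $a_i+\mathcal Km_i\to0$, so all weak cluster points lie in $\mathcal S$. Opial's lemma completes the proof. □

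**Remark 4.1** The inequality $6\varrho+(1+\sqrt2)\sigma\mathcal L<1$ implies $2\sigma\mathcal L<1-3\varrho$, and hence the inequality in (B). Summable variances imply Assumption 4.1(b). Thus Theorem 4.2 contains [11, Theorem 4.2].

In [11] the filtration is generated by the iterates. If $q_i$ is then not $\mathcal F_{i+1}$-measurable, replace it by $\mathbb E[q_i\mid\mathcal F_{i+1}]$. This does not increase the variance. It also leaves (2) unchanged, because $\mathcal Jm_{i+1}$ is closed and convex.

For subdifferentials, and in particular for variational inequalities, the vectors $a_i$ can be dispensed with. The method then differs from (2) only in its scalar coefficients.

**Corollary 4.3** *Let $\mathcal J=\partial f$ with $f$ proper, convex and lower semicontinuous. Replace the last three lines of Algorithm 3.2 by*
$$m_{i+1}=\mathrm{Res}^{\mathcal J}_{\beta_i\sigma_i}(w_i-\beta_i\sigma_iq_i).$$
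*Under Assumptions 3.1 and 4.1 in case (A), $\{m_i\}$ converges weakly a.s. to an $\mathcal S$-valued random variable.*

*Proof* The bracket in (3) becomes $\beta_i(a_{i+1}+q_i)$ for some $a_{i+1}\in\partial f(m_{i+1})$. Redefine $\Gamma_i=f(m_i)-f(x)-\langle j,m_i-x\rangle\ge0$. In the notation of Lemma 4.1, the subgradient inequality gives
$$\beta\langle a'-j,z+v'\rangle=\beta\langle a'-j,z'\rangle+(1-\beta)\langle a'-j,z'-z\rangle\ge\Gamma'-(1-\beta)\Gamma.$$
So (6) still holds. Step 1 shows that $f(m_i)$ is bounded above, which gives the conclusion of Step 2. Steps 3 and 4 are unchanged. □

### 4.2 Rate of Convergence

**Assumption 4.4**

(a) $\mathcal K$ is single-valued and $\mathcal L$-Lipschitz.

(b) For some $\kappa>0$ and all $x\in\operatorname{dom}\mathcal J$, we have $\operatorname{dist}(x,\mathcal S)\le\kappa\operatorname{dist}(0,(\mathcal J+\mathcal K)x)$.

(c) $\mathbb E[\|\xi_i\|^2\mid\mathcal F_i]\le\nu$ a.s. for a constant $\nu$.

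Condition (b) holds with $\kappa=1/\epsilon$ if $\mathcal J+\mathcal K$ is $\epsilon$-strongly monotone. It also holds for the piecewise affine problems of Section 5.

**Theorem 4.5** *Let Assumptions 3.1 and 4.4 hold, and let the parameters satisfy (A). There is $\mu>0$, depending only on $\sigma,\varrho,\mathcal L,\kappa$, with the following property. If $\beta_{i+1}^{-1}-\beta_i^{-1}\le\mu$ for large $i$, then $m_i\to m_\infty$ strongly a.s., and*
$$\mathbb E\big[\operatorname{dist}(m_i,\mathcal S)^2+\|a_i+\mathcal Km_i\|^2\big]=\mathcal O(\beta_i),\qquad\mathbb E\|m_i-m_\infty\|^2=\mathcal O\Big(\beta_i+\sum_{l\ge i}\beta_l^2\Big).$$
*For $\beta_i=b/(i+b)$ with $b\ge1/\mu$, both bounds are $\mathcal O(1/i)$.*

*Proof* By induction, all iterates are square integrable. For $e\in\mathcal S$, write $\mathcal E_i(e)$ for the energy with $x=e$ and $j=-\mathcal Ke$. We have
$$\mathbb E[\|q_i-\mathcal Ke\|^2\mid\mathcal F_i]\le\nu+\mathcal L^2\|n_i-e\|^2\le\nu+\frac{2\mathcal L^2}\varrho\mathcal E_i(e).$$
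So for large $i$, inequality (6) gives

$$\mathbb E[\mathcal E_{i+1}(e)+\gamma\beta_iV_i\mid\mathcal F_i]\le(1+C\beta_i^2)\mathcal E_i(e)+C\beta_i^2, \tag{14}$$

with $C$ independent of $e$. Let $\mathcal E_i^*=\inf_{e\in\mathcal S}\mathcal E_i(e)$. The infimum may be taken over a countable dense subset, so (14) also holds for $\mathcal E_i^*$.

Next consider $y_i=g_i+\sigma\mathcal Km_i=\varrho v_i+\sigma(a_i+\mathcal Km_i)$. By (4),
$$y_{i+1}=(1-\beta_i)\Big(y_i-\frac{\sigma\beta_i}{1-\beta_i}\xi_i\Big)+\beta_ip_i,$$
where
$$p_i=\varrho v_i-(1-\varrho)v_{i+1}+\sigma(\mathcal Km_i-\mathcal Kn_i)+\frac\sigma{\beta_i}(\mathcal Km_{i+1}-\mathcal Km_i).$$
Here $\|p_i\|^2\le2(1+\sigma\mathcal L)^2V_i$. For $\beta_i\le1/2$, convexity of the squared norm gives
$$\mathbb E[\|y_{i+1}\|^2\mid\mathcal F_i]\le(1-\beta_i)\|y_i\|^2+2\sigma^2\nu\beta_i^2+2(1+\sigma\mathcal L)^2\beta_i\,\mathbb E[V_i\mid\mathcal F_i].$$
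Put $\eta=\gamma/(4(1+\sigma\mathcal L)^2)$ and $W_i=\mathcal E_i^*+\eta\|y_i\|^2$. Then

$$\mathbb E[W_{i+1}\mid\mathcal F_i]\le(1+C\beta_i^2)W_i-\beta_i\Big(\frac\gamma2\|v_i\|^2+\eta\|y_i\|^2\Big)+C\beta_i^2. \tag{15}$$

Let $e_i$ be the projection of $m_i$ onto the closed convex set $\mathcal S$. The error bound gives $\|m_i-e_i\|\le\kappa\|a_i+\mathcal Km_i\|$. Monotonicity of $\mathcal K$ gives
$$\langle a_i+\mathcal Ke_i,m_i-e_i\rangle\le\langle a_i+\mathcal Km_i,m_i-e_i\rangle\le\kappa\|a_i+\mathcal Km_i\|^2.$$
Since $a_i+\mathcal Km_i=(y_i-\varrho v_i)/\sigma$, formula (7) yields

$$\mathcal E_i^*\le\mathcal E_i(e_i)\le C_1\big(\|v_i\|^2+\|y_i\|^2\big), \tag{16}$$

where $C_1$ depends only on $\sigma,\varrho,\kappa$. Set $\mu=\min\{\gamma/2,\eta\}/(3(C_1+\eta))$. The bracket in (15) is then at least $3\mu W_i$. So for large $i$,
$$\mathbb EW_{i+1}\le(1-2\mu\beta_i)\mathbb EW_i+C\beta_i^2.$$
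The hypothesis on the weights gives $\beta_{i+1}\ge\beta_i(1-\mu\beta_i)$. By induction, $\mathbb EW_i\le R\beta_i$ for large $i$, provided $R\ge C/\mu$ is large enough.

The definition of the energy shows that $\operatorname{dist}(m_i,\mathcal S)^2+\|v_i\|^2\le C\mathcal E_i^*$. This proves the first bound. By (16), it also gives $\mathbb E\mathcal E_i(e_i)=\mathcal O(\beta_i)$.

Inequality (6) holds pathwise, so (14) can be used with $e=e_i$ at every index from $i$ on. For all $N\ge i$ we obtain
$$\mathbb E\|m_N-e_i\|^2\le C\,\mathbb E\mathcal E_N(e_i)\le C\Big(\beta_i+\sum_{l\ge i}\beta_l^2\Big).$$
By Theorem 4.2, weak lower semicontinuity and Fatou's lemma, the same bound holds for $\mathbb E\|m_\infty-e_i\|^2$. The second bound follows.

Finally, Step 4 applies to all $e\in\mathcal S$ on a single event of probability one. So $\|m_i-m_\infty\|$ converges a.s., and the second bound forces its limit to be zero. □

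**Remark 4.2** The weights $\beta_i=\log(i+2)/(i+2)$ satisfy the hypothesis for every $\mu>0$. They give $\mathbb E\operatorname{dist}(m_i,\mathcal S)^2=\mathcal O(\log i/i)$ without knowledge of $\kappa$ or $\mathcal L$.

That rate is stated in [11, Theorem 4.4] for $\epsilon$-strongly monotone $\mathcal J$ and steps $1/(2(1+\sqrt2)\mathcal L(i+1))$. The statement there needs a further restriction. For $\mathcal J=\epsilon I$, $\mathcal K=0$, $\varrho=0$ and an exact oracle, those steps give $\|m_i\|^2$ of order $i^{-\epsilon/((1+\sqrt2)\mathcal L)}$. We do not use that theorem.

### 4.3 Sharpness

By a *one-call method* we mean any rule that queries the oracle once per iteration. Its query points and iterates may be arbitrary measurable functions of the earlier answers and of an independent random seed.

**Theorem 4.6** *Let $\nu_i>0$ be given.*

(i) *If $\sum1/\nu_i=\infty$, there are weights for which the conclusions of Theorem 4.2 hold for all $\sigma>0$ and $0<\varrho<1/2$, all problems satisfying Assumption 3.1, and all oracles with $\mathbb E[\|\xi_i\|^2\mid\mathcal F_i]\le\nu_i(1+\|n_i\|)^2$.*

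(ii) *If $\sum1/\nu_i<\infty$, no one-call method converges a.s. to the solution of both problems $\mathcal J=0$, $\mathcal Kx=x-\vartheta$ on $\mathbb R$, $\vartheta\in\{0,1\}$, under independent noise $\xi_i\sim\mathcal N(0,\nu_i)$.*

(iii) *Let $\sigma>0$ and $\{\beta_i\}\in\ell^2\setminus\ell^1$, and let $\varrho=0$ or $1/2\le\varrho<1$. Then Algorithm 3.2 a.s. fails to converge to a solution for some problem satisfying Assumption 3.1 with Lipschitz $\mathcal K$, some oracle of bounded variance, and some starting points.*

(iv) *Method (2) fails for some problem and some oracle with variances $\nu_i$ if $\sum\nu_i=\infty$. If $\mathcal L>0$ and $4\sigma^2\mathcal L^2\ge(1-3\varrho)(1+\varrho)$, it fails with an exact oracle for some $\mathcal L$-Lipschitz $\mathcal K$ and some starting points.*

*Proof* (i) Put $\pi_i=1/(1+\nu_i)$ and $\Pi_i=\pi_1+\dots+\pi_i$, so that $\Pi_i\to\infty$. Take $\beta_0=1$ and $\beta_i=\pi_i/\Pi_i$. Since $\prod_{l=2}^i(1-\beta_l)=\Pi_1/\Pi_i\to0$, we have $\sum\beta_i=\infty$. Moreover,
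$$\sum_{i\ge2}(1+\nu_i)\beta_i^2=\sum_{i\ge2}\frac{\pi_i}{\Pi_i^2}\le\sum_{i\ge2}\Big(\frac1{\Pi_{i-1}}-\frac1{\Pi_i}\Big)<\infty.$$
So (A) holds, and (8) holds with $p=2$.

(ii) Let $n_i$ be the query point. The variables $Y_i=n_i-q_i=\vartheta-\xi_i$ are independent with laws $\mathcal N(\vartheta,\nu_i)$. By induction, the iterates are functions of $\{Y_i\}$ and the seed, and these functions do not depend on $\vartheta$. By Kakutani's theorem [12], the two product laws are equivalent when $\sum1/\nu_i<\infty$. So if $m_i\to0$ a.s. for $\vartheta=0$, then $m_i\to0$ a.s. for $\vartheta=1$ as well.

(iii) First let $\varrho=0$. On $\mathbb R$ take $\mathcal J=0$, $a_1=0$, $\mathcal Kx=\min\{1,\max\{x,0\}\}$ and independent standard Gaussian $\xi_i$. Then
$$m_{i+1}=m_i-\sigma\beta_iq_i,\qquad n_{i+1}=m_i-\sigma(1+\beta_i)q_i.$$
By Lemma 2.1, both $\sum\beta_i\xi_i$ and $\sum\beta_{i+1}(\mathcal Kn_{i+1}-\mathbb E[\mathcal Kn_{i+1}\mid\mathcal F_i])$ converge a.s.

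On the event that $\{m_i\}$ is bounded, $\mathbb E[\mathcal Kn_{i+1}\mid\mathcal F_i]\ge\mathbb P(n_{i+1}\ge1\mid\mathcal F_i)$ stays away from zero. On that event we would have $\sum\beta_i\mathcal Kn_i=\infty$, and hence $m_i\to-\infty$. So $\{m_i\}$ is a.s. unbounded.

Now let $\varrho\ge1/2$. Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\iota$. Take $\mathcal Jx=\iota x$, $\mathcal K=0$, $q_i=0$ and $a_1=\iota m_1$. Then $\mathcal S=\{0\}$, and (3) reads

$$\varrho(v_{i+1}-v_i)+(1-\varrho)\beta_iv_{i+1}+\iota\sigma\beta_i(m_i+v_{i+1})=0. \tag{17}$$

Each step is a linear bijection of $(m_i,v_i)$. For any $N\ge2$ we can therefore choose starting points with $m_N=0$ and $v_N=1$. Suppose that $m_i\to0$. By (17),
$$(\varrho+(1-\varrho)\beta_i)|v_{i+1}|\le\varrho|v_i|+\sigma\beta_i|m_i|.$$
Since $\sum\beta_i=\infty$, it follows that $v_i\to0$.

Let $M=\sup_{i\ge N}|n_i|\in[1,\infty)$. The relation $(1+\beta_i)m_{i+1}=m_i+\beta_in_{i+1}$ gives $|m_i|\le M$ for $i\ge N$. Then (17) gives $|v_{i+1}-v_i|\le C\beta_iM$, with $C$ independent of $N$.

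In (5) with $x=j=0$, the right side and $\Gamma_i$ vanish, and $D_i\le0$. Hence $\mathcal E_{i+1}\ge\mathcal E_i-C\beta_i^2M^2$. Since $\mathcal E_i\to0$, for every $i\ge N$ we get
$$\varrho|n_i|^2-(2\varrho-1)M^2\le2\mathcal E_i\le CM^2\sum_{l\ge N}\beta_l^2.$$
Taking the supremum over $i$ gives $1-\varrho\le C\sum_{l\ge N}\beta_l^2$. This is false for large $N$.

(iv) Take $\mathcal J=\mathcal K=0$ on $\mathbb R$ and independent $q_i\sim\mathcal N(0,\nu_i)$. Then
$$m_{i+1}-\varrho m_i=m_1-\varrho m_0-\sigma\sum_{l\le i}q_l,$$
which diverges a.s. when $\sum\nu_i=\infty$.

For the second claim, take $\mathcal Jx=\mathcal Kx=\iota\mathcal Lx$ on $\mathbb C$, the example used in [21] for $\varrho=0$. With $t=\sigma\mathcal L$, the characteristic polynomial of (2) is
$$(1+\iota t)X^2-(1+\varrho-2\iota t)X+(\varrho-\iota t).$$
By the Schur–Cohn test, both roots can lie in the open unit disc only if
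$$(1-\varrho^2)^2>(1-\varrho^2-4t^2)^2+4(1+\varrho)^2t^2,$$
that is, only if $4t^2<(1-3\varrho)(1+\varrho)$. Otherwise some root $X$ has $|X|\ge1$, and $m_i=X^i$ does not tend to the unique solution $0$. □

## 5 Application to Traffic Network Problems

Consider a finite set $\mathcal R$ of routes, partitioned into classes $\mathcal R_w$ by origin-destination pair, with deterministic demands $d_w>0$. The feasible flows form the polytope
$$Q=\Big\{h\in\mathbb R^{\mathcal R}:\ h\ge0,\ \sum_{r\in\mathcal R_w}h_r=d_w\text{ for all }w\Big\}.$$
Let $G(h,\omega)$ be the vector of route costs in scenario $\omega$, and put $\mathcal Kh=\mathbb E\,G(h,\omega)$. Wardrop equilibria are the solutions of (1) with $\mathcal J$ the normal cone of $Q$.

Assume that $\mathcal K$ is monotone and Lipschitz on $\mathbb R^{\mathcal R}$. Equilibria then exist because $Q$ is compact, and no symmetry of the costs is needed. For the quartic link costs in [11, Example 5.2], this assumption can be arranged by clipping each link flow to $[0,\sum_wd_w]$, which does not change the equilibria.

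Draw one independent scenario $\omega_i$ per iteration and set $q_i=G(n_i,\omega_i)$.

**Corollary 5.1** *Suppose that $\mathbb E\|G(h,\omega)-\mathcal Kh\|^p\le\nu(1+\|h\|)^p$ for all $h$ and some $p\in(1,2]$. Run Algorithm 3.2 with $\sigma>0$, $0<\varrho<1/2$ and $\beta_i=b/(i+b)$, where $b>0$.*

(i) *The flows $m_i$ converge a.s. to a Wardrop equilibrium $m_\infty$.*

(ii) *Almost surely, every route that is strictly more expensive at $m_\infty$ than another route of its class carries zero flow from some iteration on.*

(iii) *If $\mathcal K$ is piecewise affine with finitely many polyhedral pieces, the variance is uniformly bounded, and $b$ is large enough, then $\mathbb E\|m_i-m_\infty\|^2=\mathcal O(1/i)$.*

*Proof* Part (i) follows from Theorem 4.2 and (8).

The same theorem gives $-a_i\to\mathcal Km_\infty$. Since $a_i$ is normal to $Q$ at $m_i$, the flow $m_i$ minimizes $\langle-a_i,\cdot\rangle$ over $Q$. It therefore uses only routes on which $-a_i$ is smallest within their class. This proves (ii). The same mechanism underlies constraint identification by dual averaging [8].

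In (iii), the graph of $\mathcal J+\mathcal K$ is a finite union of polyhedra. By Robinson's theorem [20], there are $\kappa_0,\delta>0$ such that $\operatorname{dist}(x,\mathcal S)\le\kappa_0\|x^*\|$ whenever $x^*\in(\mathcal J+\mathcal K)x$ and $\|x^*\|\le\delta$. Hence Assumption 4.4(b) holds with $\kappa=\max\{\kappa_0,\operatorname{diam}(Q)/\delta\}$, and Theorem 4.5 applies. □

## 6 Conclusion

One sequence of weights frees the inertial stochastic reflected forward-backward method from summable variances. It also replaces Lipschitz continuity of the forward operator by linear growth, while keeping one sample and one resolvent per iteration. With suitably chosen weights, the method converges under the weakest variance bounds that any one-call method can tolerate. For Lipschitz operators, bounded variance and a global error bound, suitably scaled weights give the rate $\mathcal O(1/i)$. We have not proved a rate without an error bound, and we report no numerical experiments.
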